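# The joint law of the embedded point cloud in the weighted stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint distribution of all $n$ points produced by spectral embedding under a weighted stochastic block model. The known central limit theorem says that a fixed number of them are asymptotically independent and Gaussian. Assuming four moments, we prove that this holds in total variation for $m$ points if and only if $m=o(n)$. We also find the limiting likelihood ratio of the entire cloud. The aligned cloud is mutually contiguous with an independent sample from a Gaussian mixture. After each cluster is centred, the total variation distance between the two converges to an explicit constant, determined by the skewness of the weights. Discrete weights are covered after a vanishing blur of the points, and no lower moment can replace the fourth. As an application, we show that a standard normality test on the clusters has the wrong level when the weights are skewed, and we find its limiting distribution.

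## 1 Introduction

Spectral clustering maps the nodes of a graph to points in $\mathbb R^d$ and passes them to a clustering routine. A routine that fits a Gaussian mixture treats these points as an independent sample. The usual justification is a central limit theorem, proved for unweighted graphs by Athreya et al. (2016) and Rubin-Delanchy et al. (2022). Gallagher et al. (2019) state such a theorem for the weighted stochastic block model. The published version of their work proves it for general low-rank models with exponential tails (Gallagher et al., 2024).

These theorems describe a fixed number of points, whereas the routine uses all of them. Later work allows weaker signals (Xie, 2024), gives an Edgeworth expansion for one entry (Xie and Zhang, 2024), and bounds the largest row error (Liu et al., 2026). Particular functions of many rows have also been treated, namely the largest row error in matrix denoising (Chang and Cape, 2025) and entrywise averages in spiked Wigner models (Chen and Kunisky, 2025). To our knowledge, none of this work identifies the joint law of the points.

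This paper identifies it, up to a vanishing error in total variation. Relative to an explicit Gaussian law, the log-likelihood ratio of the whole cloud is asymptotically a sum of cubic Hermite polynomials, one for each node. It follows that the theorem of Gallagher et al. (2019) extends from weak convergence of a fixed number of points to total variation convergence of $o(n)$ points, and no further. We also compute the discrepancy for a positive fraction of the points.

The threshold $o(n)$ recalls the result of Diaconis and Freedman (1987) on the coordinates of a uniform point on a sphere. The closest precedent for the proof is the work on degree sequences by McKay and Wormald (1990) and Barvinok and Hartigan (2013), from which we take exponential tilting followed by Fourier inversion in dimension of order $n$. Degrees are linear in the matrix and eigenvectors are not, so we add a change of variables of Kac–Rice type (Azaïs and Wschebor, 2009). The idea of bounding a Fourier integral by the Brascamp–Lieb inequality comes from Ball (1989) and Rudelson and Vershynin (2015).

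## 2 The point cloud in the weighted stochastic block model

### 2.1 The weighted stochastic block model

**Definition 1** (Weighted stochastic block model). Draw labels $z_1,\dots,z_n\in\{1,\dots,K\}$ independently, with positive probabilities $\pi_1,\dots,\pi_K$. Given the labels, $W$ is symmetric with zero diagonal, and its entries $W_{ij}\sim F_{z_iz_j}$, $i<j$, are independent. Here $F_{kl}=F_{lk}$.

Write $B_{kl}$, $C_{kl}$ and $\mu_{kl}$ for the mean, variance and third central moment of $F_{kl}$. Suppose $B$ has $p$ positive and $q$ negative eigenvalues, and $d=p+q\ge1$. Put $J=\mathrm{diag}(I_p,-I_q)$ and $\mathbb O(p,q)=\{Q:QJQ^\top=J\}$. Choose $v_k\in\mathbb R^d$ with $v_k^\top Jv_l=B_{kl}$, and set

$$\Delta=\sum_l\pi_lv_lv_l^\top,\qquad \Gamma_k=\sum_l\pi_lC_{kl}v_lv_l^\top,\qquad \Sigma_k=J\Delta^{-1}\Gamma_k\Delta^{-1}J.$$

Let $\hat\Sigma_k$ be the same matrix computed from the realised community proportions in place of $\pi$.

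### 2.2 Spectral embedding

**Definition 2** (Adjacency spectral embedding). Let the diagonal matrix $\hat S$ list, in decreasing order, the $d$ eigenvalues of $W$ of greatest magnitude. Let $\hat U$ hold matching orthonormal eigenvectors. The embedded points $\hat X_1,\dots,\hat X_n$ are the rows of $\hat X=\hat U|\hat S|^{1/2}$.

Discrete weights give a discrete set of possible embeddings, so a comparison in total variation needs some smoothing. We call the weights *smooth* if every $F_{kl}$ has a density in $L^r$ for some $r>1$. This includes all Beta and Gamma distributions.

**Definition 3** (Aligned cloud). Let $\delta_n=0$ for smooth weights and $\delta_n=n^{-1/3}$ otherwise. Given $Q_n\in\mathbb O(p,q)$ and independent standard normal vectors $g_i$, put

$$y_i=Q_n\hat X_i+n^{-1/2}\delta_ng_i,\qquad \xi_i=n^{1/2}(y_i-v_{z_i}).$$

### 2.3 Limit theorem for the whole cloud

Given the labels, let $\xi_i^*\sim \mathrm{Normal}(0,\hat\Sigma_{z_i})$ be independent. Let $\mathrm{TV}_m$ be the total variation distance between the laws of $(\xi_i)_{i\le m}$ and $(\xi^*_i)_{i\le m}$, conditional on all the labels. The *residuals* of either array are obtained by subtracting from each point the average of its community among the first $m$ points. Let $\overline{\mathrm{TV}}_m$ be the corresponding distance between the residuals. Finally, set

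$$s^2=\sum_ks_k^2,\qquad s_k^2=\frac{\pi_k}6\sum_{l,l'}\pi_l\pi_{l'}\mu_{kl}\mu_{kl'}\,(v_l^\top\Gamma_k^{-1}v_{l'})^3 .$$

**Theorem 1** (Limit theorem for the whole cloud). *Suppose every $F_{kl}$ has positive variance and a finite fourth moment. There are random $Q_n\in\mathbb O(p,q)$ such that the following hold for every sequence $m=m_n\le n$. Limits are in probability over the labels.*

*(a) $\mathrm{TV}_m\to0$ if and only if $m/n\to0$. The condition remains necessary if any further random element of $\mathbb O(p,q)$ is applied to the points $y_i$.*

*(b) If $m/n\to\rho\in[0,1]$, then, with $\Phi$ the standard normal distribution function,*

$$\overline{\mathrm{TV}}_m\to2\Phi\big(s\sqrt\rho/2\big)-1 .$$

*(c) The laws of $(z_i,\xi_i)_{i\le n}$ and $(z_i,\xi^*_i)_{i\le n}$ are mutually contiguous.*

*Parts (a) and (c) also hold with $\Sigma_k$ in place of $\hat\Sigma_k$.*

For fixed $m$, part (a) gives the conclusion of Theorem 1 of Gallagher et al. (2019), because $\delta_n\to0$. Their statement asks only for variances. Lemma 2 below shows that our stronger conclusion can fail under any moment assumption of order below four.

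By part (c), a property holds with probability tending to one for the aligned cloud exactly when it does so for an independent sample from $\sum_k\pi_k\mathrm{Normal}(v_k,\Sigma_k/n)$. By part (b), the residuals of the whole cloud are asymptotically indistinguishable from Gaussian residuals exactly when $s=0$.

The matrix $Q_n$ depends on $W$, the labels and $d(d-1)/2$ auxiliary normal variables. These variables prevent the alignment equations from confining the cloud to a null set.

Theorem 1 follows from a result that needs no block structure. For each $n$, let $X\in\mathbb R^{n\times d}$ be deterministic with rows $x_i$. Let $W$ be symmetric with zero diagonal and $W_{ij}=x_i^\top Jx_j+\eta_{ij}$, where the $\eta_{ij}$, $i<j$, are independent and centred. Denote their variances by $c_{ij}$ and their third moments by $\mu_{ij}$, with $c_{ii}=\mu_{ii}=0$. We assume, uniformly in $n$:

- **(A1)** The $x_i$ are bounded, and $\Delta_n=X^\top X/n$ has eigenvalues bounded away from zero.
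- **(A2)** The $c_{ij}$, $i\ne j$, are bounded away from zero, and the $\eta_{ij}^4$ are uniformly integrable.
- **(A3)** Either the $\eta_{ij}$ have densities bounded in $L^r$ for a fixed $r>1$, or $\eta_{ij}=\eta'_{ij}+n^{-2/5}g_{ij}$, where the $\eta'_{ij}$ satisfy (A2) and the $g_{ij}$ are further independent standard normal variables.

Define

$$\Gamma_{n,i}=\frac1n\sum_jc_{ij}x_jx_j^\top,\qquad\Sigma_{n,i}=J\Delta_n^{-1}\Gamma_{n,i}\Delta_n^{-1}J.$$

For $\xi\in\mathbb R^{n\times d}$, write $\vartheta_i=\Gamma_{n,i}^{-1}\Delta_nJ\xi_i$ and

$$H_n(\xi)=\frac1{6n^{3/2}}\sum_{i,j}\mu_{ij}\Big\{(x_j^\top\vartheta_i)^3-3(x_j^\top\Gamma_{n,i}^{-1}x_j)(x_j^\top\vartheta_i)\Big\},$$

$$s_n^2=\frac1{6n^3}\sum_{i,j,l}\mu_{ij}\mu_{il}(x_j^\top\Gamma_{n,i}^{-1}x_l)^3 .$$

**Theorem 2** (Likelihood ratio of the embedding). *Under (A1)–(A3) there are random $Q_n\in\mathbb O(p,q)$ and Gaussian laws $\mathbb G_n$ on $\mathbb R^{n\times d}$, given explicitly in (5), with the following properties.*

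*(a) The mean of $\mathbb G_n$ has entries $O(n^{-1/2})$. Its covariance has eigenvalues bounded away from zero and infinity, and differs from $\mathrm{diag}(\Sigma_{n,i})$ by $O(1/n)$ in each entry.*

*(b) The law of $n^{1/2}(\hat XQ_n^\top-X)$ and $\mathbb G_n$ are mutually contiguous. If $\Lambda_n$ is the density with respect to $\mathbb G_n$ of the absolutely continuous part of this law, then under $\mathbb G_n$*

$$\log\Lambda_n=H_n-s_n^2/2+o_P(1).$$

*The sequence $s_n$ is bounded, and under $\mathbb G_n$ we have $H_n\Rightarrow\mathrm{Normal}(0,s^2)$ along any subsequence on which $s_n\to s$.*

### 2.4 Example: counts and presence indicators

Gallagher et al. (2019) consider $\pi=(0.2,0.8)$ and Poisson weights with means $B_{11}=0.5$, $B_{12}=0.7$, $B_{22}=0.6$. Here $s^2\approx1.62$, so the distance $\overline{\mathrm{TV}}_n$ converges to about $0.48$. Replacing each count by the indicator that it is positive gives $s^2\approx0.038$, and the limit falls to about $0.08$. They find that the counts separate the communities better. The indicators, however, give a cloud much closer to a Gaussian sample.

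## 3 The effect of the data representation

### 3.1 Skewness

The constant $s$ simplifies when the embedding dimension equals the number of communities.

**Lemma 1** (Full-rank formula). *If $B$ is invertible, then*

$$s_k^2=\frac16\sum_l\frac{\pi_k}{\pi_l}\,\mathrm{skew}(F_{kl})^2 .$$

**Remark 1.** In this case $s=0$ exactly when every weight distribution has zero skewness. Also, $s$ is unchanged by any affine transformation of the weights that keeps $B$ invertible.

#### 3.1.1 Example: p-values

Take two communities, with $\mathrm{Beta}(\alpha,1)$ p-values inside the first, where $\alpha<1$, and uniform p-values elsewhere. For the raw p-values and for their logarithms, Lemma 1 gives respectively

$$s^2=\frac{2(1-\alpha)^2(\alpha+2)}{3\alpha(\alpha+3)^2}\qquad\text{and}\qquad s^2=\frac2{3\pi_1\pi_2}.$$

At $\alpha=1/2$ and $\pi_1=0.1$, the limits of $\overline{\mathrm{TV}}_n$ are about $0.10$ and $0.83$.

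### 3.2 Heavy tails

**Lemma 2** (No lower moment suffices). *Let $K=1$ and $\mathbb P(W_{12}>x)=x^{-\alpha}$ for $x\ge1$, where $2<\alpha<4$. For $m=\lfloor n/\log n\rfloor$ and every choice of $Q_n$, we have $\mathrm{TV}_m\to1$.*

## 4 Application: checking the clusters

Suppose that the communities are known, and that we analyse the embedded points as if each cluster were a Gaussian sample. Let $n_k$, $\bar\xi_k$ and $\tilde\Sigma_k$ be the size, sample mean and sample covariance of $\{\xi_i:z_i=k\}$. The normality test of Mardia (1970) compares

$$\mathcal T_k=\frac1{6n_k}\sum_{i,j:\,z_i=z_j=k}\big\{(\xi_i-\bar\xi_k)^\top\tilde\Sigma_k^{-1}(\xi_j-\bar\xi_k)\big\}^3$$

with a $\chi^2$ distribution on $d(d+1)(d+2)/6$ degrees of freedom. The statistic is affine invariant, so no realignment of the points changes it.

**Corollary 1** (Covariance and skewness of a cluster). *In the setting of Theorem 1, $n_k^{1/2}(\tilde\Sigma_k-\hat\Sigma_k)$ has the same limit law as for a Gaussian sample. The statistic $\mathcal T_k$ converges to a noncentral $\chi^2$ distribution with $d(d+1)(d+2)/6$ degrees of freedom and noncentrality $s_k^2$.*

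Gaussian standard errors for the cluster covariances are therefore valid, but the normality test needs recalibrating. For the second community of the Poisson example, a nominal 5% test rejects with limiting probability about 12%, although the block model is correct.

## 5 Conclusion

Any $o(n)$ embedded points may be treated as independent and Gaussian. The entire cloud is contiguous to such a sample, and once the clusters are centred the only remaining discrepancy comes from skewness. We have kept the dimension fixed and the signal eigenvalues of order $n$. Sparse graphs and weak signals, for which single-row limit theorems are known, are not covered here.

## References

Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. J., and Sussman, D. L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhyā A*, 78:1–18.

Azaïs, J.-M. and Wschebor, M. (2009). *Level sets and extrema of random processes and fields*. Wiley.

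Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 251–260. Springer.

Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms*, 42:301–348.

Chang, J. and Cape, J. (2025). Extreme value theory for singular subspace estimation in the matrix denoising model. arXiv:2507.19978.

Chen, S. and Kunisky, D. (2025). Universal entrywise eigenvector fluctuations in delocalized spiked matrix models and asymptotics of rounded spectral algorithms. arXiv:2512.11785.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23:397–423.

Gallagher, I., Bertiger, A., Priebe, C., and Rubin-Delanchy, P. (2019). Spectral clustering in the weighted stochastic block model. arXiv:1910.05534v1.

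Gallagher, I., Jones, A., Bertiger, A., Priebe, C. E., and Rubin-Delanchy, P. (2024). Spectral embedding of weighted graphs. *Journal of the American Statistical Association*, 119:1923–1932.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133:1273–1282.

Liu, F., Wang, K., and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 57:519–530.

McKay, B. D. and Wormald, N. C. (1990). Asymptotic enumeration by degree sequence of graphs of high degree. *European Journal of Combinatorics*, 11:565–580.

Rubin-Delanchy, P., Cape, J., Tang, M., and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *Journal of the Royal Statistical Society B*, 84:1446–1473.

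Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015:9594–9617.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press.

Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. *Bernoulli*, 30:388–418.

Xie, F. and Zhang, Y. (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.

## 6 Appendix

### 6.1 Conventions and Gaussian preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The pairings $u\cdot u'=u^\top u'$ and $\langle u,u'\rangle=\operatorname{tr}(u^\top u')$ are bilinear, including for complex arguments. Put $N=nd$. An operator on $\mathbb R^{n\times d}$ is regarded as an $n\times n$ array of $d\times d$ blocks.

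Constants $c,C>0$ may change from line to line, and $n$ is large. We pass to subsequences freely, since it suffices to prove each limit along a further subsequence of any subsequence.

**Lemma 3** (Small changes to a Gaussian array). *Suppose all covariance matrices below have eigenvalues in $[c,C]$.*

*(i) The Kullback–Leibler divergence between $\mathrm{Normal}(b,\Omega)$ and $\mathrm{Normal}(b_0,\Omega_0)$ is $O(|b-b_0|^2+|\Omega-\Omega_0|^2)$. If this bound stays bounded, the laws are mutually contiguous. If it vanishes, so does their total variation distance.*

*(ii) If $\Omega_0$ is block diagonal and $|\Omega-\Omega_0|=O(1)$, then $\Omega=(I+R)\Omega_0(I+R)^\top$ for a block lower triangular $R$ with $|R|=O(1)$.*

*(iii) Let $g_1,\dots,g_n$ be independent centred Gaussian vectors of fixed dimension. Let $f(g)=n^{-1/2}\sum_if_i(g_i)$, where the $f_i$ are complex polynomials of degree at most three with bounded coefficients, $\mathbb E\nabla f_i(g_i)=0$ and $\mathbb E\nabla^2f_i(g_i)=0$. For deterministic $R,b$ with $|R|+|b|=O(1)$,*

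$$f(g+Rg+b)-f(g)=o_P(1).$$

*Proof.* Part (i) follows from the formula for the Gaussian divergence, Pinsker's inequality, and the bound $P(A)\log\{1/Q(A)\}\le \mathrm{KL}(P\|Q)+\log2$.

For (ii), conjugate by $\Omega_0^{-1/2}$ to reduce to $\Omega_0=I$. Let $L$ be the Cholesky factor of $\Omega$. Since $L_{ii}\ge1+\log L_{ii}$,

$$|L-I|^2\le\operatorname{tr}(\Omega-I)-\log\det\Omega\le C|\Omega-I|^2 .$$

For (iii), we have $|Rg+b|=O_P(1)$, so the Taylor terms beyond the first are $O_P(n^{-1/2}\sqrt{\log n})$. The term $\langle\nabla f,b\rangle$ has second moment $O(1/n)$. The remaining term is $n^{-1/2}\sum_{i,j}\nabla f_i(g_i)^\top R_{ij}g_j$. Its summands are centred, by Gaussian integration by parts when $i=j$. Summands with different index sets $\{i,j\}$ are orthogonal. Its second moment is therefore $O(|R|^2/n)$. ∎

### 6.2 Proof of Theorem 2

We express the cloud as the zero of a random map, and use this to bound its density from below at a typical point of $\mathbb G_n$. The lower bound has total mass tending to one, which forces it to be sharp. In this section we write $\Delta,\Gamma_i$ for $\Delta_n,\Gamma_{n,i}$, and put $\Gamma=\mathrm{diag}(\Gamma_i)$. The $\Gamma_i$ have eigenvalues in $[c,C]$, so $s_n$ is bounded, and we may assume $s_n\to s$.

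#### 6.2.1 An equation for the cloud

Let $E=(\eta_{ij})$, with zero diagonal, and $D=\mathrm{diag}(x_i^\top Jx_i)$. Thus $W=XJX^\top+E-D$. Put $A=\Delta^{-1}J$ and $\Pi=n^{-1}X\Delta^{-1}X^\top$. As an operator on $\mathbb R^{n\times d}$, $\Pi$ is an orthogonal projection of rank $d^2$. Let $Z$ be an antisymmetric $d\times d$ matrix, independent of $W$, with independent standard normal entries above the diagonal.

For $w\in\mathbb R^{n\times d}$ define

$$h=wA,\qquad Y=X+n^{-1/2}h,\qquad M=\Delta^{-1}(Y^\top Y-n\Delta),$$

and let $T=\Psi-S$, where

$$\begin{aligned}S(w)&=n^{-1/2}(EY+X\Delta^{-1}Z),\\ \Psi(w)&=(I+\Pi)w+n^{-1/2}DY+n^{-1}wM+n^{-3/2}X\Delta^{-1}w^\top wA .\end{aligned}$$

Differentiation gives

$$T'(w)=I+\Pi+R_1+R_2+R_3,\qquad R_1u=-n^{-1}EuA,\quad R_2u=n^{-1}(DuA+uM),\tag{1}$$

where $R_3$ has rank at most $2d^2$. For $|w|\le n$ we have $|M|\le C|w|$ and $\|R_3\|\le C|w|/n$. Hence

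$$\|T'(w)-(I+\Pi)\|\le C(1+\|E\|+|w|)/n.\tag{2}$$

**Lemma 4** (Alignment). *There are $\kappa,\kappa'>0$ with the following property. If $\|E\|+|Z|\le\kappa n$, there is a measurably chosen $Q_n\in\mathbb O(p,q)$ such that $\hat XQ_n^\top=X+n^{-1/2}w_*A$, where $T(w_*)=0$ and $w_*\in\mathcal B=\{|w|\le\kappa'n\}$. Moreover,*

$$|T(w)-T(w')|\ge|w-w'|/2\qquad(w,w'\in\mathcal B).\tag{3}$$

*Proof.* For small $\kappa,\kappa'$, (3) follows from (2).

Put $\epsilon=(1+\|E\|+|Z|)/n$ and $\hat P=\hat U\hat S\hat U^\top$. Weyl's inequality gives $\|\hat P-XJX^\top\|\le2\|E-D\|\le C\epsilon n$. So $\hat G=n^{-2}X^\top\hat PX$ is within $C\epsilon$ of $G=\Delta J\Delta$. By contraction, the equation

$$2G_1+G_1G^{-1}G_1^\top=\hat G-G+Z/n$$

has a solution with $|G_1|\le C\epsilon$. For $L=G+G_1$, its symmetric and antisymmetric parts read

$$LG^{-1}L^\top=\hat G,\qquad L-L^\top=Z/n.$$

Set $Y=n^{-1}\hat PXL^{-\top}\Delta$. Then $|Y-X|\le C\epsilon\sqrt n$. As $\hat G$ is invertible, $\hat P$ has rank $d$, and

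$$YJY^\top=\hat PX(X^\top\hat PX)^{-1}X^\top\hat P=\hat P.$$

Thus $\hat P$ has signature $(p,q)$, so $\hat P=\hat XJ\hat X^\top$ and $Y=\hat XQ_n^\top$ for some $Q_n\in\mathbb O(p,q)$.

The matrix $w_*=\sqrt n(Y-X)J\Delta$ lies in $\mathcal B$ once $\kappa$ is small relative to $\kappa'$. It satisfies $X^\top w_*=n^{3/2}(L-G)$, so $w_*^\top X=X^\top w_*-\sqrt nZ$. Finally, $(W-YJY^\top)Y=0$ can be written

$$n^{-1/2}(E-D)Y=n^{-1}\big(w_*\Delta^{-1}Y^\top Y+X\Delta^{-1}w_*^\top Y\big).$$

Substituting for $w_*^\top X$ gives $T(w_*)=0$. ∎

Outside the event in Lemma 4, set $Q_n=I$ and define $w_*$ by the same relation.

#### 6.2.2 The Gaussian law

Write $y_i$ for the rows of $Y$. For an edge $e=\{i,j\}$, define $a_e\in\mathbb R^{n\times d}$ by

$$\langle t,a_e\rangle=n^{-1/2}(t_i\cdot y_j+t_j\cdot y_i),$$

and let $a_e^0$ be its value at $Y=X$. Then $S=\sum_e\eta_ea_e+\sum_\nu Z_\nu a_\nu$. Here $\nu$ indexes the free entries of $Z$, and the $a_\nu$ are deterministic with entries $O(n^{-1/2})$. Let $V$ be the covariance of $S(0)$. We claim that

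$$V-\Gamma\text{ has entries }O(1/n),\qquad cI\preceq V\preceq CI.\tag{4}$$

Only the lower bound needs an argument. Write $t=Xb+t_\perp$ with $X^\top t_\perp=0$. The edges contribute to $\langle t,Vt\rangle$ at least

$$\frac cn|tX^\top+Xt^\top|^2-\frac Cn|t|^2\ \ge\ c\big(n|b+b^\top|^2+|t_\perp|^2\big)-\frac Cn|t|^2 .$$

The matrix $Z$ contributes $n|b-b^\top|^2/2$. Together these give (4).

Put $\bar C=\mathrm{diag}(n^{-1}\sum_jc_{ij})$, $\bar c=n^{-2}\sum_{i,j}c_{ij}$ and $\bar\Gamma=n^{-1}\sum_i\Gamma_i$. We define $\mathbb G_n$ as the law of $h=wA$, where

$$\begin{gathered}w=(I+\Pi)^{-1}(V\theta-\beta),\qquad\theta\sim\mathrm{Normal}(0,V^{-1}),\\ \beta=n^{-1/2}(DX+X\Delta^{-1}\bar\Gamma A-\bar CXA).\end{gathered}\tag{5}$$

Since $(I+\Pi)^{-1}=I-\Pi/2$ and $\Pi$ has entries $O(1/n)$, part (a) of the theorem follows from (4). We also have $w=\Gamma\theta+R\theta+b$ with $|R|+|b|=O(1)$. The density of $w$ is

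$$2^{d^2}p_0\,e^{-\langle\theta,V\theta\rangle/2},\qquad p_0=(2\pi)^{-N/2}(\det V)^{-1/2}.\tag{6}$$

For the rest of Section 6.2, the symbols $O_P$ and $o_P$ refer to $\theta$ and to an independent copy $t$ of $\theta$. Expectations over $(E,Z)$ are taken with these held fixed. We have $|w|+|X^\top w|=O_P(\sqrt n)$, so $M=O_P(1)$ and $|\Psi(w)|=O_P(\sqrt n)$.

We work on the event $\max_i(|\theta_i|+|h_i|)\le C\sqrt{\log n}$, whose probability tends to one. The symbol $\omega_e$ denotes a quantity of the form

$$C\exp\{C(|\theta_i|+|\theta_j|+|h_i|+|h_j|)\},$$

and $\omega_e'$ denotes the same with $|t_i|+|t_j|$ added inside the inner bracket. Thus $\max_e\omega_e=n^{o(1)}$, and $\sum_e\omega_e$ and $\sum_e\omega_e'$ are $O_P(n^2)$.

#### 6.2.3 A lower bound on the density

Let

$$\tau=n^{-2}\Big|\sum_{i\ne j}(\eta_{ij}^2-c_{ij})\Big|+n^{-4}\operatorname{tr}E^4,\qquad\mathcal E=\{\tau\le n^{-1/5},\ |Z|\le n^{3/4}\}.$$

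On $\mathcal E$ we have $\|E\|\le n^{19/20}$, so Lemma 4 applies. Let $k_\varepsilon$ be the $\mathrm{Normal}(0,\varepsilon^2I)$ density. For bounded continuous $g\ge0$, (3) and a change of variables give, on $\mathcal E$,

$$\int_{\mathcal B}g\,|\det T'|\,k_\varepsilon(T)\,dw\le\int\sup_{|w-w_*|\le2|u|}g(w)\,k_\varepsilon(u)\,du .$$

The right side is bounded and tends to $g(w_*)$ as $\varepsilon\to0$. Take expectations and apply Fatou's lemma. The law of $w_*$ then dominates the measure on $\mathcal B$ with density

$$p_n(w)=\liminf_{\varepsilon\to0}\mathbb E\big[1_{\mathcal E}\,|\det T'(w)|\,k_\varepsilon(T(w))\big].\tag{7}$$

Now evaluate (1) at the random point (5), which lies in $\mathcal B$ with probability tending to one. Uniformly on $\mathcal E$, we have $\|R_1\|=o(1)$, $|R_1|=O(1)$ and $|R_2|+|R_3|=o_P(1)$. Also $\operatorname{tr}R_1=0$ and $\operatorname{tr}R_1^2=\bar c\operatorname{tr}A^2+o(1)$. Factor out $I+\Pi$ and expand the log-determinant to second order. Since $\Pi$ and $R_3$ have bounded rank, we obtain, uniformly on $\mathcal E$,

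$$\det T'(w)=2^{d^2}e^{\gamma+o_P(1)},\qquad\gamma=\operatorname{tr}M+\frac{\operatorname{tr}D\operatorname{tr}A}n-\frac{\bar c\operatorname{tr}A^2}2=O_P(1).\tag{8}$$

#### 6.2.4 Tilting and Fourier bounds

Let $\chi$ be the indicator that $|\eta_e|\le\sqrt n$ for all $e$. In the second case of (A3), truncate only $\eta_e'$. The Gaussian part then adds $n^{-4/5}z^2/2$ to each cumulant generating function, so the Taylor estimates below need only be checked for $\eta_e'$.

Put $\mathcal K(\zeta)=\log\mathbb E[\chi e^{\langle\zeta,S\rangle}]$. Let $\mathbb E^\theta$ denote expectation under the law of $(E,Z)$ reweighted by $\chi e^{\langle\theta,S\rangle-\mathcal K(\theta)}$. The entries remain independent under this law.

With $\alpha_e=\langle\theta,a_e\rangle$, we have $e^{\sqrt n|\alpha_e|}\le\omega_e$. Expanding $e^{\alpha_e\eta_e}$ to first order and using the bounded fourth moments gives

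$$\mathbb E^\theta\eta_e=O(\omega_en^{-1/2}),\qquad\sigma_e^2:=\mathrm{Var}^\theta\eta_e=c_e+\mu_e\alpha_e+O(\omega_e/n),\qquad\mathbb E^\theta\eta_e^4\le\omega_e.\tag{9}$$

Let $V^\theta$ be the covariance of $S$ under the tilted law. By (9), the operator $\sigma_e^2a_e\otimes a_e-c_ea_e^0\otimes a_e^0$ occupies four blocks. Each of its entries is $n^{-3/2}$ times a linear form in $(\theta_i,\theta_j,h_i,h_j)$ with bounded deterministic coefficients, plus $O(n^{-2}\omega_e)$. Summing over $e$,

$$\|V^\theta-V\|=o(1),\qquad|V^\theta-V|=O_P(1),\qquad\operatorname{tr}\{V^{-1}(V^\theta-V)\}=O_P(1).\tag{10}$$

For the last estimate, the linear terms add up to a form in $(\theta,h)$ with deterministic coefficients $O(n^{-1/2})$, and this has bounded second moment.

Let $\varphi_e$ be the tilted characteristic function of $\eta_e$. For some fixed $r'\ge2$,

$$\log|\varphi_e(b)|=-\sigma_e^2b^2/2+O(\omega_eb^4)\qquad(|b|\le n^{-1/3}),\tag{11}$$

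$$|\varphi_e(b)|\le e^{-cn^{-4/5}}\quad(|b|\ge n^{-2/5}),\qquad\int|\varphi_e|^{r'}\le n.\tag{12}$$

To see this, write $|\varphi_e(b)|^2=\mathbb E^\theta\cos\{b(\eta_e-\tilde\eta_e)\}$ for an independent copy $\tilde\eta_e$. This gives (11). On a large fixed interval $[-\ell,\ell]$, the tilted law is at least half the original law. By (A2), it follows that $1-|\varphi_e(b)|^2\ge cb^2$ for $|b|\le1/\ell$.

In the second case of (A3), the Gaussian factor gives the rest of (12). In the first case, let $|b|\ge1/\ell$ and fix $\tilde\eta_e$. The set of $x\in[-\ell,\ell]$ with $1-\cos\{b(x-\tilde\eta_e)\}\le\epsilon$ has length $O(\sqrt\epsilon)$. By Hölder's inequality its probability is uniformly small for small $\epsilon$, so $|\varphi_e(b)|\le1-c$. We may assume $r\le2$. The tilted density has $L^r$ norm at most $\omega_e$, so the Hausdorff–Young inequality gives the integral bound with $r'=r/(r-1)$.

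Let $\varphi$ be the tilted characteristic function of $S$. For a set $\mathcal R$ of edges, let $\varphi_{\mathcal R}$ be that of $S-\sum_{e\in\mathcal R}\eta_ea_e$. Put $\mathcal M=\{t:\max_e|\langle t,a_e\rangle|\le n^{-1/3}\}$.

**Lemma 5** (Fourier bounds).

$$\max_{\#\mathcal R\le\sqrt n}(2\pi)^{-N}\int|\varphi_{\mathcal R}|=O_P(p_0),\tag{13}$$

$$(2\pi)^{-N}\int_{\mathcal M^c}|\varphi|=o_P(p_0),\tag{14}$$

$$(2\pi)^{-N}\int_{\mathcal M}|\varphi(t)|^2e^{\langle t,Vt\rangle/2}\,dt=O_P(p_0).\tag{15}$$

*Proof.* The geometric Brascamp–Lieb inequality (Ball, 1989) states the following. If unit vectors $u_j\in\mathbb R^N$ and weights $\lambda_j>0$ satisfy $\sum_j\lambda_ju_j\otimes u_j=I$, then for integrable $f_j\ge0$,

$$\int\prod_jf_j(\langle x,u_j\rangle)^{\lambda_j}dx\le\prod_j\Big(\int f_j\Big)^{\lambda_j}.$$

Let $j$ range over the edges outside $\mathcal R$ and the indices $\nu$, omitting zero vectors $a_j$, and put $\sigma_\nu=1$. Set $\Omega=\sum_j\sigma_j^2a_j\otimes a_j$ and $\lambda_j=\sigma_j^2\langle a_j,\Omega^{-1}a_j\rangle$, so that $\sum_j\lambda_j=N$. The substitution $t=\Omega^{-1/2}x$ gives, for functions $\psi_j\ge0$,

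$$\int\prod_j\psi_j(\langle t,a_j\rangle)\,dt\le(\det\Omega)^{-1/2}\prod_jI_j^{\lambda_j},\qquad I_j=\int\psi_j\big(\sqrt{\lambda_j}\,x/\sigma_j\big)^{1/\lambda_j}dx.\tag{16}$$

The difference $V^\theta-\Omega$ has trace norm $O(n^{-1/2})$. So (10) gives $\lambda_e\le C/n$ and $\log\det\Omega=\log\det V+O_P(1)$, uniformly in $\mathcal R$.

Take $\psi_\nu(b)=e^{-b^2/2}$, for which $I_\nu=\sqrt{2\pi}$, and

$$\psi_e(b)=|\varphi_e(b)|\exp\big(n^{-9/10}1\{|b|>n^{-2/5}\}\big).$$

Write $b=\sqrt{\lambda_e}x/\sigma_e$. Where $|b|\le n^{-2/5}$, (11) bounds the integrand of $I_e$ by

$$e^{-x^2/2+\omega_e\lambda_ex^4}\le e^{-x^2/2}+\omega_e\lambda_ex^4e^{-x^2/4}.\tag{17}$$

Elsewhere (12) gives $\psi_e\le|\varphi_e|^{1/2}$, and this region contributes at most $Cn\lambda_e^{-1/2}\exp(-cn^{-4/5}/\lambda_e)\le C/n$. Hence $I_e\le\sqrt{2\pi}(1+\omega_e/n)$. The right side of (16) is therefore at most

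$$(2\pi)^{N/2}(\det\Omega)^{-1/2}\exp\Big(Cn^{-2}\sum_e\omega_e\Big)=(2\pi)^N O_P(p_0).$$

This proves (13).

For (14), write $b_{kl}=\langle t,a_{\{k,l\}}\rangle$ and suppose $|b_{ij}|>n^{-1/3}$. Deleting a small fixed proportion of the rows of $X$ leaves $n^{-1}\sum x_kx_k^\top$ bounded below. By the Cauchy–Binet formula, some $d$ of the remaining rows have determinant bounded away from zero. Choosing greedily, we obtain $cn$ pairs $(\mathcal I,\mathcal I')$ of such index sets, all disjoint and avoiding $i$ and $j$.

Since $\max_k|y_k-x_k|\to0$, for each pair we can write $y_i=\sum_{k\in\mathcal I}q_ky_k$ and $y_j=\sum_{l\in\mathcal I'}q_l'y_l$ with bounded coefficients. Then

$$b_{ij}=\sum_kq_kb_{kj}+\sum_lq_l'b_{il}-\sum_{k,l}q_kq_l'b_{kl}.$$

Each pair thus supplies a different edge with $|b_e|\ge cn^{-1/3}>n^{-2/5}$. So on $\mathcal M^c$ the integrand in (16), with $\mathcal R$ empty, is at least $|\varphi(t)|\exp(cn^{1/10})$. This proves (14).

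By the Cauchy–Schwarz inequality, the integral in (15) is at most the geometric mean of

$$\int_{\mathcal M}|\varphi(t)|^4e^{3\langle t,V^\theta t\rangle/2}dt\qquad\text{and}\qquad\int e^{-\langle t,(3V^\theta-2V)t\rangle/2}dt .$$

The second integral is $(2\pi)^NO_P(p_0)$ by (10). So is the first, by (16) with $\psi_e(b)=|\varphi_e(b)|^4e^{3\sigma_e^2b^2/2}1\{|b|\le n^{-1/3}\}$, for which (17) holds again. ∎

#### 6.2.5 The main part of the Fourier integral

Let $t\sim\mathrm{Normal}(0,V^{-1})$ be independent of $\theta$, and write $\mathbb E_t$ for expectation over $t$ alone. Put $\zeta=\theta+\mathrm it$. On the event $t\in\mathcal M$, whose probability tends to one, define

$$\begin{aligned}\Xi&=\mathcal K(\zeta)-\langle\zeta,\Psi\rangle+\tfrac12\langle\theta,V\theta\rangle+\tfrac12\langle t,Vt\rangle\\&=\big\{\mathcal K(\zeta)-\tfrac12\langle\zeta,V\zeta\rangle\big\}-\langle\zeta,\Psi-V\theta\rangle .\end{aligned}$$

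Here $\mathcal K(\zeta)$ is the Gaussian term due to $Z$ plus the sum of the principal logarithms of the edge factors.

**Lemma 6** (Expansion). *We have $\Xi=O_P(1)$ and*

$$\mathbb E_t[1_{\mathcal M}e^\Xi]=\exp\{H_n(h)-s^2/2-\gamma\}+o_P(1).$$

*Moreover, $H_n(h)\Rightarrow\mathrm{Normal}(0,s^2)$.*

*Proof.* We first show that

$$\Xi=f(\zeta)-\gamma+o_P(1),\qquad f(\zeta)=\frac1{6n^{3/2}}\sum_{i,j}\mu_{ij}(x_j\cdot\zeta_i)^3.\tag{18}$$

By Lemma 3(i), it suffices to prove (18) when all the $\theta_i,t_i$ are independent $\mathrm{Normal}(0,\Gamma_i^{-1})$, with $w$ the same function of $\theta$. The law of $\zeta_i$ is then invariant under multiplication by unit complex numbers. Consequently every nonconstant monomial in $\zeta$ has mean zero.

The remainder after the quartic Taylor polynomial of $e^u$ is at most $C\min(|u|^4,|u|^5)e^{|\mathrm{Re}\,u|}$. Uniform integrability of $\eta_e^4$ therefore gives a deterministic $\epsilon_n\to0$ such that, for $z=\langle\zeta,a_e\rangle$ and $t\in\mathcal M$,

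$$\log\mathbb E\big[e^{z\eta_e};|\eta_e|\le\sqrt n\big]=\frac{c_ez^2}2+\frac{\mu_ez^3}6+\frac{\kappa_ez^4}{24}+O\big(\epsilon_n\omega_e(n^{-2}+|z|^4)\big).$$

Here $\kappa_e$ is the fourth cumulant. Since $|z|^4\le n^{-2}\omega_e'$, the errors sum to $o_P(1)$. Write $z=u_e+r_e$, where

$$u_e=n^{-1/2}(\zeta_i\cdot x_j+\zeta_j\cdot x_i),\qquad r_e=n^{-1}(\zeta_i\cdot h_j+\zeta_j\cdot h_i).$$

Discarding terms of size $n^{-5/2}\omega_e'$, we get

$$\mathcal K(\zeta)-\tfrac12\langle\zeta,V\zeta\rangle=\sum_e\Big(c_eu_er_e+\frac{\mu_eu_e^3}6+\frac{c_er_e^2}2+\frac{\mu_eu_e^2r_e}2+\frac{\kappa_eu_e^4}{24}\Big)+o_P(1).\tag{19}$$

In (19) we may replace $h_i$ by $h_i^\circ=A^\top\Gamma_i\theta_i$. Indeed $|h-h^\circ|=O_P(1)$. The third and fourth sums change by at most $n^{-2}\sum_{i\ne j}\omega'_{ij}|h_i-h_i^\circ|=O_P(n^{-1/2})$. The first sum equals $n^{-1}\sum_jh_j\cdot\sum_ic_{ij}u_{ij}\zeta_i$. Given $\zeta_j$, the inner sum has independent centred terms, so its second moment is bounded. The change in the first sum is thus also $O_P(n^{-1/2})$.

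Now the pairs $(\zeta_i,h_i^\circ)$ are independent, and $\mathbb E\zeta_ih_i^{\circ\top}=A$. The last three sums in (19) have variance $O(1/n)$. By Wick's formula their means are $\bar c\operatorname{tr}A^2/2$, $0$ and $0$. The first two sums add up to $f(\zeta)+n^{-1/2}\langle\zeta,\bar CXA\rangle$ plus

$$n^{-3/2}\sum_{i\ne j}\Big\{c_{ij}(\zeta_i\cdot x_j)(\zeta_i\cdot h_j^\circ)+c_{ij}x_j^\top(\zeta_ih_i^{\circ\top}-A)\zeta_j+\tfrac12\mu_{ij}(\zeta_i\cdot x_j)^2(\zeta_j\cdot x_i)\Big\}.$$

Each summand is centred given either one of its two rows, so this expression has second moment $O(1/n)$.

On the other hand, the choice of $\beta$ gives

$$\Psi-V\theta=n^{-1/2}\bar CXA+n^{-1}(DwA+wM)+n^{-1/2}X\Delta^{-1}(w^\top w/n-\bar\Gamma)A .$$

By the law of large numbers, $w^\top w/n=\bar\Gamma+o_P(1)$, $\zeta^\top w/n=I+o_P(1)$ and $\langle\zeta,DwA\rangle/n=\operatorname{tr}D\operatorname{tr}A/n+o_P(1)$. Also $X^\top\zeta=O_P(\sqrt n)$. Hence

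$$\langle\zeta,\Psi-V\theta\rangle=n^{-1/2}\langle\zeta,\bar CXA\rangle+\operatorname{tr}D\operatorname{tr}A/n+\operatorname{tr}M+o_P(1).$$

Subtracting this from (19) proves (18).

Return to the original law of $(\theta,t)$. By Lemma 3(ii), $\zeta=(I+R)\zeta^\circ$ with $R$ real and $|R|=O(1)$, where $\zeta^\circ=\theta^\circ+\mathrm it^\circ$ has the product law just used. Lemma 3(iii) gives $f(\zeta)=f(\zeta^\circ)+o_P(1)$, and in particular $\Xi=O_P(1)$.

The conditional mean $H^\circ=\mathbb E_tf(\zeta^\circ)$ is the polynomial defining $H_n$, evaluated at $\vartheta=\theta^\circ$. It is a sum of independent centred terms with total variance $s_n^2$, so Lyapunov's theorem gives $H^\circ\Rightarrow\mathrm{Normal}(0,s^2)$. The value $H_n(h)$ corresponds to $\vartheta=\Gamma^{-1}w$, so Lemma 3(iii) gives $H_n(h)=H^\circ+o_P(1)$.

Given $\theta$, the variable $f(\zeta^\circ)-H^\circ$ is again a sum of independent centred terms, whose conditional fourth moments sum to $O_P(1/n)$. The conditional covariance matrix of its real and imaginary parts is an average of independent matrices with bounded variances. Along a subsequence, this converges in probability to a constant. So the conditional law converges in probability to that of a complex variable $\mathcal N$ with centred, jointly Gaussian real and imaginary parts. Since $\mathbb Ef(\zeta^\circ)^2=0$,

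$$\mathbb E\mathcal N^2=\lim\big\{\mathbb Ef(\zeta^\circ)^2-\mathbb E(H^\circ)^2\big\}=-s^2,\qquad\text{so}\qquad\mathbb Ee^{\mathcal N}=e^{-s^2/2}.$$

It remains to pass from convergence in law to convergence of the conditional mean. By (10), $\langle t,(V^\theta-V)t\rangle=O_P(1)$. By (11), it follows that $\log|\varphi(t)|+\langle t,Vt\rangle/2=O_P(1)$. Subtracting this from $\mathrm{Re}\,\Xi$ gives

$$\mathcal K(\theta)-\langle\theta,\Psi\rangle+\tfrac12\langle\theta,V\theta\rangle=O_P(1).\tag{20}$$

Together, (15) and (20) give $\mathbb E_t[1_{\mathcal M}|e^\Xi|^2]=O_P(1)$. This supplies the required uniform integrability. ∎

#### 6.2.6 Completion of the proof

Let $\tilde k_\varepsilon(u)=e^{\langle\theta,u\rangle}k_\varepsilon(u)=e^{\varepsilon^2|\theta|^2/2}k_\varepsilon(u-\varepsilon^2\theta)$. Inserting $\chi$ in (7) and using (8),

$$p_n(w)\ge2^{d^2}e^{\gamma+o_P(1)}e^{\mathcal K(\theta)-\langle\theta,\Psi\rangle}\liminf_{\varepsilon\to0}\mathbb E^\theta\big[1_{\mathcal E}\tilde k_\varepsilon(\Psi-S)\big].\tag{21}$$

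We show that removing $1_{\mathcal E}$ changes the last factor by $o_P(p_0)$.

First, $Y^\top EY$ is symmetric and $Y^\top X/n=\Delta+o(1)$. Hence $Y^\top S-S^\top Y=\sqrt n\{2Z+o(|Z|)\}$, which gives $|Z|\le C|S|$. As $|\Psi|=O_P(\sqrt n)$, with probability tending to one the event $|Z|>n^{3/4}$ forces $|\Psi-S|\ge1$. There $\tilde k_\varepsilon$ tends uniformly to zero.

Next, let $g\ge0$ depend on at most $\sqrt n$ edges. Given those edges, $S$ has density at most $O_P(p_0)$ by (13). So, uniformly in $g$,

$$\limsup_{\varepsilon\to0}\mathbb E^\theta[g\,\tilde k_\varepsilon(\Psi-S)]\le O_P(p_0)\,\mathbb E^\theta g.\tag{22}$$

For a set $\mathcal I$ of $\lfloor n^{1/4}\rfloor$ nodes, consider the average of $\eta_e^2-c_e$ over its edges, and the average of $\eta_{ij}\eta_{jk}\eta_{kl}\eta_{li}$ over its quadruples of distinct nodes. Let $g_{\mathcal I}$ be the sum of the absolute values of these two averages. Then

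$$\tau\le\operatorname*{average}_{\mathcal I}\,g_{\mathcal I}+2n^{-4}\sum_{i,j,l}\eta_{ij}^2\eta_{il}^2 .$$

By (9), the terms in each of the two averages have tilted means $O(n^{-1/2+o(1)})$ and variances at most $n^{o(1)}$. Two terms are independent unless they share an edge, which happens for a fraction $O(n^{-1/2})$ of pairs. Thus $\mathbb E^\theta g_{\mathcal I}\le n^{-1/4+o(1)}$. The last sum, with its prefactor, has tilted mean at most $n^{-1+o(1)}$.

Apply (22) term by term, and then Markov's inequality. The event $\tau>n^{-1/5}$ contributes at most $n^{-1/20+o(1)}O_P(p_0)=o_P(p_0)$, as claimed.

By Fourier inversion and (14), the last factor in (21) is therefore

$$(2\pi)^{-N}\int_{\mathcal M}\varphi(t)e^{-\mathrm i\langle t,\Psi\rangle}dt+o_P(p_0).$$

Divide (21) by the density (6), and use (20) and Lemma 6. This gives

$$\Lambda_n\ge e^{\gamma+o_P(1)}\big\{\mathbb E_t[1_{\mathcal M}e^\Xi]+o_P(1)\big\}=L_n+o_P(1),\qquad L_n=e^{H_n-s^2/2}.$$

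Under $\mathbb G_n$ we have $\mathbb E\Lambda_n\le1$, while $L_n$ converges in law to a positive variable of mean one. For fixed $\ell$, bounded convergence gives $\mathbb E(L_n\wedge\ell-\Lambda_n)_+\to0$. Hence $\mathbb E|\Lambda_n-L_n\wedge\ell|\le1-\mathbb E(L_n\wedge\ell)+o(1)$, and

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb E|\Lambda_n-L_n\wedge\ell|=0.\tag{23}$$

So $\Lambda_n$ is uniformly integrable, the singular part has vanishing mass, and $\log\Lambda_n=\log L_n+o_P(1)$. Mutual contiguity follows from Le Cam's first lemma (van der Vaart, 1998, Chapter 6). ∎

### 6.3 Proof of Theorem 1

We may assume $m/n\to\rho$. Fix any sequence of label vectors whose community proportions are $\pi+O(n^{-1/2})$ and, if $\rho>0$, whose proportions among the first $m$ nodes tend to $\pi$. It suffices to treat all such sequences, because the random labels satisfy these conditions with probability arbitrarily close to one. Put $x_i=v_{z_i}$.

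If the weights are not smooth, first add $n^{-2/5}g_{ij}$ to each of them. We undo this in the final step. Theorem 2 then applies, with $s_n\to s$ and

$$\Sigma_{n,i}=\hat\Sigma_{z_i}+O(n^{-4/5})=\Sigma_{z_i}+O(n^{-1/2}).$$

*The Gaussian comparison.* By Theorem 2(a) and Lemma 3(i), the divergences between the $m$-row marginal of $\mathbb G_n$ and the law of $(\xi_i^*)_{i\le m}$ are $O(m/n)$. This holds for either choice of covariance. Taking $m=n$ and using Theorem 2(b) proves (c).

By (5), $\mathbb G_n$ is invariant under permutations within communities. Its means therefore depend only on the community, and

$$\mathrm{Cov}(\xi_i,\xi_j)=1\{i=j\}\Sigma'_{z_i}+\Omega_{z_iz_j},\qquad\Sigma'_k=\hat\Sigma_k+O(n^{-4/5}).$$

So under $\mathbb G_n$ the residuals are independent of the community averages, and are distributed as the residuals of independent $\mathrm{Normal}(0,\Sigma'_{z_i})$ vectors. By Lemma 3(i), their law is within $o(1)$ in total variation of that of the residuals of $\xi^*$.

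*The marginal likelihood ratio.* Split $H_n=H^{\le}+H^{>}$ according to whether $i\le m$. By Lemma 3(ii), under $\mathbb G_n$ we may write $\xi=b+(I+R)\xi^\circ$, where the $\xi_i^\circ\sim\mathrm{Normal}(0,\Sigma_{n,i})$ are independent and $|b|+|R|=O(1)$. Since $R$ is block lower triangular, the first $m$ rows of $\xi$ and of $\xi^\circ$ determine each other.

By Lemma 3(iii), we may evaluate $H^\le$ and $H^>$ at $\xi^\circ$, at a cost of $o_P(1)$. There they are independent, with centred normal limits of variances $\rho s^2$ and $(1-\rho)s^2$. Truncate the two exponential factors of $L_n$ separately and use the uniform integrability in (23). This gives

$$\mathbb E[\Lambda_n\mid\xi_1,\dots,\xi_m]=\exp(H^\le-\rho s^2/2)+o_P(1),\tag{24}$$

and the left side is uniformly integrable. If $\rho=0$, it tends to one in $L^1$. This proves sufficiency in (a), and (b) for $\rho=0$.

Now let $\rho>0$. Community averaging is a projection of rank at most $K$, so Lemma 3(iii) allows us to evaluate $H^\le$ in (24) at the residuals. Hence, with $g$ standard normal,

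$$\overline{\mathrm{TV}}_m\to\tfrac12\mathbb E\big|e^{s\sqrt\rho\,g-\rho s^2/2}-1\big|=2\Phi(s\sqrt\rho/2)-1,$$

which is (b). By the independence noted above, the law of the community averages is within $o(1)$ in total variation of their law under $\mathbb G_n$.

*Necessity in (a).* Still with $\rho>0$, consider

$$\mathcal S=\frac1{2\rho n}\sum_{i,j\le m}(x_i\cdot x_j)(y_i^\top Jy_j-x_i^\top Jx_j).$$

This statistic is invariant under $\mathbb O(p,q)$ and depends only on the community averages. With $w_i=\Delta_nJ\xi_i$, it equals $n^{-1/2}\sum_{i\le m}x_i\cdot w_i+o_P(1)$. For the independent Gaussian array its limit is normal with variance $\rho\sigma^2$, where

$$\sigma^2=\sum_{k,l}\pi_k\pi_lC_{kl}(v_k\cdot v_l)^2>0 .$$

Under $\mathbb G_n$ the same linear form is Gaussian with bounded mean. By (5), its variance is $n^{-1}\langle u,Vu\rangle+o(1)$, where $u_i=(1_{i\le m}-\rho/2)x_i$. The contribution of $Z$ vanishes, because $\Delta_n^{-1}X^\top u/n\to\rho I/2$ is symmetric. So the variance is

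$$n^{-2}\sum_{i<j}c_{ij}(x_i\cdot x_j)^2(1_{i\le m}+1_{j\le m}-\rho)^2+o(1)\ \to\ \rho(1-\rho/2)\sigma^2 .$$

The two limiting variances differ, so $\mathrm{TV}_m$ stays bounded away from zero under every alignment.

*Weights that are not smooth.* So far we have proved the theorem for the unblurred array $\xi'=w'A$ obtained from $W+n^{-2/5}G_0$, where $G_0=(g_{ij})$ is symmetric with zero diagonal. Let $w_*$ and $T$ be given by Lemma 4 for $W$ itself, using the same $Z$. It suffices to show that the law of $w_*A+n^{-1/3}g$ is within $o(1)$ in total variation of the law of $\xi'$.

An $n\times n$ matrix with independent centred entries and bounded fourth moments has expected norm $O(\sqrt n)$ (Latała, 2005). Applying this to the triangular halves gives $\|E\|+\|G_0\|=O_P(\sqrt n)$. By (3), $|w_*|\le2|T(0)|=O_P(\sqrt n)$, and likewise $|w'|=O_P(\sqrt n)$. Also

$$T(w')-T(w_*)=n^{-9/10}G_0(X+n^{-1/2}w'A).$$

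By (2), $\|T'-(I+\Pi)\|=O_P(n^{-1/2})$ on the segment between $w_*$ and $w'$. Therefore, in Frobenius norm,

$$\xi'=w_*A+\mathcal N_1+O_P(n^{-2/5}),\qquad\mathcal N_1=n^{-9/10}(I+\Pi)^{-1}G_0XA .$$

The Gaussian array $\mathcal N_1$ is independent of $w_*$, and its covariance has norm $O(n^{-4/5})$. Let $\mathcal N_2$ be an independent centred Gaussian array with covariance $n^{-2/3}I-\mathrm{Cov}(\mathcal N_1)\succeq n^{-2/3}I/2$. Then $w_*A+\mathcal N_1+\mathcal N_2$ has the law of the blurred array. Condition on everything except $\mathcal N_2$. Since $n^{-2/5}=o(n^{-1/3})$, this law is within $o(1)$ of that of $\xi'+\mathcal N_2$.

It remains to remove $\mathcal N_2$. Its covariance has Frobenius norm $O(n^{-1/6})$, so adding it changes $\mathbb G_n$ by $o(1)$ in total variation. For $\xi\sim\mathbb G_n$, the gradient of $H_n$ has norm $O_P(1)$, and its Hessian has norm $O_P(n^{-1/2}\sqrt{\log n})$ between $\xi$ and $\xi+\mathcal N_2$. As $\mathcal N_2$ is independent of $\xi$ and $|\mathcal N_2|^2=O_P(n^{1/3})$,

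$$H_n(\xi+\mathcal N_2)-H_n(\xi)=O_P\big(n^{-1/3}+n^{-1/6}\sqrt{\log n}\big)=o_P(1).$$

By (23), both $\mathbb P(\xi'+\mathcal N_2\in\mathcal A)$ and $\mathbb P(\xi'\in\mathcal A)$ are then approximated by $\int_{\mathcal A}(L_n\wedge\ell)\,d\mathbb G_n$. The error is uniform over Borel sets $\mathcal A$, and vanishes as $n\to\infty$ and then $\ell\to\infty$. ∎

### 6.4 Proof of Lemma 1

The vectors $v_1,\dots,v_K$ form a basis, so $v_l^\top\Gamma_k^{-1}v_{l'}=1\{l=l'\}/(\pi_lC_{kl})$. Substitute this into the definition of $s_k^2$. ∎

### 6.5 Proof of Lemma 2

Write $b=\mathbb EW_{12}$ and take $v=\sqrt b$. Split each $\eta_{ij}$ into a bounded centred part and a centred part of arbitrarily small variance. This shows that $\|E\|=o_P(n)$. Lemma 4 and $|T(0)|=O_P(\sqrt n)$ then give a choice of sign, $Y=\pm\hat X$, with $|Y-v\mathbf 1|=O_P(1)$. The leading eigenvalue is $\lambda=|Y|^2=nb+O_P(\sqrt n)$.

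For the Gaussian array, $\max_{i\le m}|\xi_i^*|\le\log n$ with probability tending to one. We show that the corresponding event for the embedding has vanishing probability. This is clear for $-Y$, so consider $Y$.

Let $W_{ij}$ be the largest weight with $i<j\le m$. For $0<\epsilon<2/\alpha-1/2$, it exceeds $n^{1/2+\epsilon}$ with probability tending to one. Given its position and such a value, the other weights in row $i$ are independent, with bounded second moments and means $b+O(n^{-1/2})$. By the Cauchy–Schwarz inequality, $\sum_{l\ne j}W_{il}Y_l=nbv+O_P(\sqrt n)$. The eigenvalue equation becomes

$$\lambda Y_i=W_{ij}Y_j+nbv+O_P(\sqrt n).$$

If $|\xi_i|,|\xi_j|\le\log n$, this forces $W_{ij}=O_P(\sqrt n\log n)$. That event therefore has vanishing probability. ∎

### 6.6 Proof of Corollary 1

Both statistics are functions of the residuals. By Section 6.3 with $m=n$, up to $o(1)$ in total variation these are the residuals of independent $\mathrm{Normal}(0,\Sigma_{n,i})$ vectors under a contiguous change of measure. Its log-likelihood ratio is $H_n-s^2/2+o_P(1)$.

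Standardise the Gaussian vectors to $g_i$. Let $\mathbf h$ list an orthonormal basis of the $d(d+1)(d+2)/6$ cubic Hermite polynomials, and put $U_k=n_k^{-1/2}\sum_{z_i=k}\mathbf h(g_i)$. Expanding the sample third central moments gives $\mathcal T_k=|U_k|^2+o_P(1)$, as in Mardia (1970). Also $H_n=\sum_kb_{n,k}\cdot U_k$ for deterministic vectors with $|b_{n,k}|^2\to s_k^2$.

The $U_k$ and the normalised sample covariances are jointly asymptotically normal. They are asymptotically independent, because quadratic and cubic Hermite polynomials are orthogonal. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), the change of measure shifts each limit by its covariance with $H_n$. The limit of $U_k$ is shifted by a vector of squared length $s_k^2$, and that of the sample covariance is unchanged. ∎
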